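# Decentralized Fictitious Play Can Fail on a Fixed Network in Near-Potential Games Where Fictitious Play Always Converges

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We show that decentralized fictitious play (DFP) need not inherit the convergence of standard fictitious play (FP), although its belief errors vanish at rate $1/t$. We construct a network with constant, specially chosen averaging weights. On a neighborhood of a potential game, FP reaches a strict Nash equilibrium from every initial condition, while DFP from uniform beliefs converges to a mixed equilibrium and its actions never settle. For every $\delta>0$ there is also an open set of $\delta$-near-potential games in which FP always reaches a strict equilibrium, while DFP from uniform beliefs eventually has regret at least $\delta/200$ in every round. On another open set, FP never converges and DFP from uniform beliefs does. The examples have two actions per agent and very many agents.**

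## I. Introduction

Fictitious play (FP) approaches the set of Nash equilibria (NE) in potential games [1], [2]. Candogan, Ozdaglar and Parrilo [3] proved approximate versions of this result for near-potential games. In decentralized fictitious play (DFP), agents estimate the empirical frequencies by averaging over a network [4]. Aydın, Arefizadeh and Eksin [5], [6] showed that DFP obeys the bounds of [3]. They concluded that decentralization preserves the convergence behavior of FP in near-potential games, and their target assignment experiments ended at pure equilibria.

There is good reason to expect a general principle here. The belief errors of DFP vanish, so both algorithms track the same best-response differential inclusion [7]. Convergence proofs based on that inclusion carry over to distributed implementations [8]. Moreover, in regular potential games the best-response dynamics converge to pure equilibria from almost every initial condition [9]. We ask whether convergence itself carries over: if FP converges in a game from every initial condition, must DFP converge in that game?

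The answer is no, even on an open set of games and with a time-invariant network. Near one potential game, DFP is trapped at a mixed equilibrium from which FP always escapes (Theorem 1). On open sets of near-potential games, the network can destroy convergence altogether, or create it (Theorem 2). The same trap exists in a target assignment game with nearly common distances, after a prescribed opening (Corollary 1). We know of no earlier separation of FP from DFP on an open set of games. The approximate bounds of [5], [6] are not contradicted.

The main step is to make a synchronized miscoordination cycle stable using only nonnegative averages of past frequencies. Such cycles are familiar in symmetric $2\times2$ games [10], where a small payoff asymmetry destroys them. Stabilization by delay goes back to Pyragas [11], and reduction to switching times is standard for delayed relay systems [12]. Shamma and Arslan [13] stabilize mixed equilibria by adding derivative terms to the learning rule, whereas we leave the rule unchanged. We also use the improvement principle of Monderer and Sela [14] and Jordan's three-player matching pennies [15].

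## II. Near-Potential Games

Until Section V, each of the $N$ agents has actions $\{-1,+1\}$. We identify a mixed strategy with its mean $m_i\in[-1,1]$. The *advantage* of agent $i$ is the multilinear function

$$h_i(m)=\tfrac12\big(u_i(+1,m_{-i})-u_i(-1,m_{-i})\big).$$

An action $a_i$ is a best response when $a_ih_i(m)\ge0$. The *regret* of agent $i$ at $m$ is $|h_i(m)|-m_ih_i(m)$. A profile is a NE when all regrets vanish.

**Definition 1 (Potential Games [1])** *A game has potential $\Phi$ if $\Phi$ is multilinear and $h_i=\partial\Phi/\partial m_i$ for every $i$.*

**Definition 2 (Near-Potential Games [3])** *The maximum pairwise difference (MPD) between games with advantages $h,h'$ is $2\max_{i,a}|h_i(a)-h_i'(a)|$. A game is $\delta$-near-potential if it is within MPD $\delta$ of a potential game.*

Open sets of games are taken in the space of all payoffs. We use the maximum norm for vectors and its induced norm for matrices.

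## III. Decentralized Fictitious Play

Let $a_i(t)$ be the action in round $t$, and put

$$x_i(t)=\sum_{s\le t}a_i(s),\qquad m_i(t)=x_i(t)/t .$$

In FP, $a_i(t+1)$ is a best response to $m(t)$. An *initial condition* for FP is any time $t_0\ge1$ together with any $m(t_0)\in[-1,1]^N$.

In DFP, $a_i(t+1)$ is a best response to local beliefs $v^i(t)$. After round $t$, agent $i$ updates its belief about $j\ne i$ by

$$v^i_j(t)=w^i_{jj}\,m_j(t)+\sum_{l\ne j}w^i_{jl}\,v^l_j(t-1). \tag{1}$$

The weights are nonnegative and sum to one over $l$. As in [6], they may depend on both $i$ and $j$. *Uniform beliefs* means $v^i_j(0)=0$. Ties are broken arbitrarily in both algorithms.

By a *fixed network* we mean the complete graph with constant, strictly positive weights in (1). Every fixed network satisfies the connectivity and weight conditions of [6, Assumptions 1–2].

## IV. Separation of DFP from FP in Near-Potential Games

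### A. Preliminaries

Fix probability distributions $\omega_{ij}$ on $\{1,\dots,L\}$ for distinct $i,j\in\{1,2,3\}$. Let $R_1,\dots,R_L$ be further agents, called *relays*. Define *ideal weights* as follows.

- For beliefs about $j\in\{1,2,3\}$, relay $R_1$ puts weight one on $j$, and each later $R_k$ puts weight one on $R_{k-1}$.
- For distinct $i,j\in\{1,2,3\}$, agent $i$ puts weight $\omega_{ij}(k)$ on $R_k$ when estimating $j$.
- In all remaining cases, an agent estimating $j$ puts weight one on $j$.

Set $m_j(s)=0$ for $s\le0$. From uniform beliefs, these weights give

$$\bar v^i_j(t)=\sum_k\omega_{ij}(k)\,m_j(t-k) \tag{2}$$

in the second case, and $\bar v^i_j(t)=m_j(t)$ in the third. Weights are *$\eta$-close* if each row is within total variation $\eta$ of its ideal row. For every $\eta>0$, the $\eta$-close weights include an open set of fixed networks.

**Lemma 1** *There is a constant $C_0$, depending only on $N$ and $L$, such that the following hold for $\eta$-close weights with $\eta\le1/(2L+2)$, any action sequence, and $t\ge1$.*

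*(i) $|v^i_j(t)-\bar v^i_j(t)|\le C_0\eta/t$ and $|v^i_j(t)-m_j(t)|\le C_0/t$.*

*(ii) If $p$ is multilinear and $|p|\le\epsilon$ on the cube, then $t\,p(v^i(t))$ changes by at most $C_0\epsilon$ per round. So does $t\,p(m(t))$ along any FP run.*

The proofs of Lemmas 1, 2 and 6 are in the Appendix.

### B. A Stable Oscillation

The next lemma supplies the delays. We write $\mathbf 1=(1,1,1)^T$.

**Lemma 2** *Let $A$ be a $3\times3$ matrix with zero diagonal and negative off-diagonal entries. There are $\lambda>0$ and a matrix polynomial $G(z)=\sum_{d=1}^DG_dz^d$, with each $G_d$ nonpositive and zero on the diagonal, such that*

$$G(1)=\lambda A,\qquad G(-1)\mathbf 1=2\cdot\mathbf 1, \tag{3}$$

*and $P(z)=(1-z)I-G(z)$ satisfies*

$$\det P(z)=(1+z)E(z),\qquad E(z)\neq0\ \text{ for }|z|\le1. \tag{4}$$

For an even integer $M$, put $\ell_d=(d-\frac12)M$ and define the triangular wave

$$W(t)=(-1)^n(t-nM)\qquad\text{for }|t-nM|\le M/2 .$$

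**Lemma 3** *Let $G$ be as in Lemma 2. There are constants $C,M_0$, depending only on $G$, such that the following holds for every even $M\ge M_0$ and every $\epsilon>0$ that is small enough in terms of $G$ and $M$.*

*Let $T>(D+2)M$ be a multiple of $M$. Suppose three agents have $x_i(t)=W(t)$ for $t\le T$. Suppose that $a_i(t+1)H_i(t)\ge0$ for $t\ge T$, where*

$$H(t)=\sum_dG_d\,x(t-\ell_d)+\varphi(t),\qquad \|\varphi(T)\|\le1,\quad\|\varphi(t+1)-\varphi(t)\|\le\epsilon. \tag{5}$$

*Then $H$ is bounded and $\|x(t)\|\le M+C\epsilon t$. Each agent switches infinitely often, and in the long run all three take the same action in at least 99% of rounds.*

*Proof:* Constants in $O(\cdot)$ depend only on $G$. Put $\sigma_n=(-1)^n$ and $c_n=(n-\frac12)M$. Extend $\varphi$ by $\varphi(T)$ before time $T$. The matrix $G(1)=-P(1)$ is invertible by (4), so we can set $\xi=x+G(1)^{-1}\varphi$. Then

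$$H(t)=\sum_dG_d\,\xi(t-\ell_d)+O(\epsilon M). \tag{6}$$

Let $\tau_i(n)=c_n+e_i(n)$ be the $n$th switching time of agent $i$. It plays $\sigma_n$ on its $n$th *segment* $\tau_i(n)<t\le\tau_i(n+1)$. Define

$$y_i(n)=\xi_i(\tau_i(n))-\sigma_n\big(\tau_i(n)-nM\big).$$

As long as segments have length at most $2M$,

$$\xi_i(t)=\sigma_n(t-nM)+y_i(n)+O(\epsilon M)\quad\text{on segment }n, \tag{7}$$

$$y_i(n)-y_i(n-1)=-2\sigma_ne_i(n)+O(\epsilon M). \tag{8}$$

For $1\le n\le T/M$ we have $e(n)=0$ and $y(n)=G(1)^{-1}\varphi(T)$. Use the same values for $n\le0$, and put

$$r(n)=y(n)-y(n-1)-\sum_dG_d\,y(n-d).$$

We prove by induction on $n$ that the switches up to index $n$ exist, that consecutive ones are at most $2M$ apart, and that $\|r(k)\|\le4$ for $k\le n$. This holds for $n=T/M$, where $r(k)=-\varphi(T)$. Assume it holds for some $n\ge T/M$.

*Step 1: the recent past is a shifted wave.* With $z$ acting as the backward shift, $P(z)y=r$. Hence

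$$E(z)(1+z)y=\operatorname{adj}P(z)\,r .$$

By (4), $1/E$ has absolutely summable Taylor coefficients. Thus $y(k)+y(k-1)=O(1)$ for all $k\le n$, uniformly in $n$.

Since $1+z$ divides $P(z)-P(-1)$, we also get $P(-1)y(k)=O(1)$. The zero of $\det P$ at $-1$ is simple, so by (3) the kernel of $P(-1)$ is spanned by $\mathbf 1$. Consequently there is a real number $\theta$ such that

$$y_i(k)=-\sigma_k\theta+O(1)\qquad\text{for all }i\text{ and }n-D-2\le k\le n .$$

By (7) and (8), on the segments $k=n-D-1,\dots,n$ we have

$$e_i(k)=\theta+O(1),\qquad \xi_i(t)=W(t-\theta)+O(1). \tag{9}$$

*Step 2: each agent switches exactly once more.* Consider the range

$$c_n+\theta-M/4\le t\le c_{n+1}+\theta+M/4 .$$

Suppose no agent has made its switch $n+1$ before time $t-M/2$. We have $W(s-\ell_d)=(-1)^dW(s+M/2)$. Therefore (3), (6) and (9) give

$$H_i(t)=2W(t-\theta+M/2)+O(1). \tag{10}$$

If $t$ is within $M/4$ of $c_k+\theta$, where $k\in\{n,n+1\}$, then $t-\ell_d$ lies inside segment $k-d$ of every agent. By (3) and (5), $H_i$ then changes by $2\sigma_k$ per round, up to an error $\epsilon$. So $H_i$ is strictly monotone in each of these two windows.

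Together with (10), this shows that no agent makes its switch $n+1$ before $c_{n+1}+\theta-O(1)$. For large $M$, our supposition therefore holds throughout the range, by induction on $t$. Each agent switches exactly once in the second window, at time $c_{n+1}+\theta+O(1)$. Segment $n$ has length $M+O(1)\le2M$.

*Step 3: the new residual is small.* At $\tau=\tau_i(n+1)$ the sign of $H_i$ has just changed, so $|H_i(\tau)|\le2+\epsilon$. By (3), (6), (7) and then (8),

$$H_i(\tau)=2\sigma_{n+1}e_i(n+1)+\sum_d\big(G_d\,y(n+1-d)\big)_i+O(\epsilon M)=-r_i(n+1)+O(\epsilon M).$$

Hence $\|r(n+1)\|\le4$ for small $\epsilon$, which completes the induction.

Now (10) bounds $H$, and (9) gives $\|x(t)\|\le M/2+O(1+\epsilon t)$. The agents disagree in only $O(1)$ rounds per segment, which is less than 1% for large $M$. ■

### C. The Potential Game

We construct one potential game and one network. The agents are three *core agents* $1,2,3$, three *spectators* $4,5,6$, the relays, and some *timers*. Put

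$$A=-\begin{pmatrix}0&3&2\\3&0&1\\2&1&0\end{pmatrix},\qquad \Phi_0=-(3a_1a_2+2a_1a_3+a_2a_3)+\beta a_1 .$$

Choose the parameters in the following order.

1. Take $G,\lambda$ from Lemma 2. Take $M,\epsilon$ from Lemma 3, with $\epsilon\le1$ and $C\epsilon\le10^{-3}$.
2. Put $L=\ell_D$ and $\omega_{ij}(\ell_d)=(G_d)_{ij}/(\lambda A_{ij})$. These are probability distributions by (3).
3. Put $\rho(t)=\sum_d\ell_dG_d\,m(t-\ell_d)$, where $m$ is restricted to the core. Its increments tend to zero uniformly over action sequences. Also $\rho(t)\to0$ if the core follows $W$. Choose a multiple $T>(D+2)M$ of $M$ such that the increments are at most $\epsilon/4$ from time $T$ on, and $\|\rho(T)\|\le\epsilon/4$ if the core follows $W$ until $T$.
4. Put $\beta=\min\{1/4,\ \epsilon/(4\lambda T)\}$.

The timers $Z_0,\dots,Z_T$ start the oscillation. Write $q_k=(1+a_{Z_k})/2$ and

$$p_0=-1,\qquad p_1=2q_0-\tfrac12,\qquad p_k=2q_0+q_1-\frac1{k-1/2}\quad(2\le k\le T).$$

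The functions $t\mapsto\min(t,k)$, $1\le k\le T$, form a basis of the functions on $\{1,\dots,T\}$, and each is constant for $t\ge T$. So we can choose numbers $\gamma_k$ such that

$$g(t):=\sum_{k=1}^T\gamma_k\min(t,k)=\begin{cases}10t\,\big(W(t+1)-W(t)\big),&1\le t<T,\\0,&t\ge T.\end{cases} \tag{11}$$

For large $\Lambda$, define

$$\Phi=\Phi_0+(a_1+a_2+a_3)\sum_{k=1}^T\gamma_kq_k+\Lambda^3a_{Z_0}p_0+\Lambda^2a_{Z_1}p_1+\Lambda\sum_{k=2}^Ta_{Z_k}p_k+\sum_{k=1}^La_{R_k}.$$

After division by the appropriate power of $\Lambda$, the advantage of $Z_k$ tends uniformly to $p_k$ as $\Lambda\to\infty$. The spectators do not appear in $\Phi$.

Call a game *admissible* if every agent other than a spectator has advantage within $\delta_0$ of $\partial\Phi/\partial m_i$. The spectators' payoffs are arbitrary. We fix $\Lambda$ large, and then $\eta$ and $\delta_0$ small, as the proofs below require. The network is any fixed network with $\eta$-close weights. In an admissible game the relays always play $+1$.

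**Lemma 4** *In an admissible game, along every FP run, every agent other than a spectator eventually takes a constant action, and its advantage stays bounded away from zero. The final core profile is $\pm(1,-1,-1)$.*

*Proof:* Timer $Z_0$ always plays $-1$, so $q_0(m(t))\to0$. Then $Z_1$ eventually plays $-1$, and after that so do all other timers. Their advantages are eventually bounded away from zero, and each $t\,q_k(m(t))$ is eventually constant.

Put $H_i(t)=t\,h_i(m(t))$. By Lemma 1(ii), for large $t$ and up to errors $C_0\delta_0\le1/4$,

$$\begin{aligned}H_1(t+1)-H_1(t)&=-3a_2(t+1)-2a_3(t+1)+\beta,\\ H_2(t+1)-H_2(t)&=-3a_1(t+1)-a_3(t+1).\end{aligned} \tag{12}$$

Suppose $a_1=\sigma$ and $a_2=-\sigma$ in some such round. Then $\sigma H_1$ and $-\sigma H_2$ are nonnegative and increase by at least $1/2$. So both agents keep their actions forever. Their advantages approach $3\sigma-2m_3+\beta$ and $-3\sigma-m_3$, and that of agent 3 approaches $-\sigma$, all up to $\delta_0$. This gives the claim.

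Otherwise $a_1=a_2$ in all large rounds. By (12), each of $H_1,H_2$ then takes bounded steps opposite to its own sign, so both are bounded. Every limit point of $m(t)$ therefore satisfies

$$m_1=m_2,\qquad|3m_1+2m_3-\beta|\le\delta_0,\qquad|3m_1+m_3|\le\delta_0 .$$

At such a point $|m_3-\beta|\le2\delta_0$ and $h_3\ge\beta-4\delta_0$. Take $\delta_0<\beta/4$. Then agent 3 eventually always plays $+1$, so $m_3(t)\to1$. This is a contradiction. ■

**Lemma 5** *In an admissible game, DFP from uniform beliefs has the following properties.*

*(i) The timers play $-1$ after round $T$, with advantages bounded away from zero.*

*(ii) Each core agent has $\limsup|m_i(t)|\le10^{-3}$ and $h_i(m(t))\to0$.*

*(iii) Each core agent switches infinitely often, and in the long run $a_1=a_2=a_3$ in at least 99% of rounds.*

*(iv) If the spectators eventually take constant actions, then $m(t)$ converges to a NE.*

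*Proof:* At uniform beliefs $p_0<0$, and $p_k>0$ for $k\ge1$. After round $t\ge1$ we inductively have $q_0=0$ and $q_1=1/t$. Then $p_1<0$, and for $k\ge2$ we have $p_k>0$ exactly when $t\le k-1$. These signs have a margin independent of $t$, so they survive for large $\Lambda$ and small $\eta,\delta_0$. Thus $Z_k$ plays $+1$ exactly in rounds $1,\dots,k$. This proves (i).

At ideal beliefs, the timers add $g(t)/t$ to each core advantage after round $t$. They add $g(1)/2=5$ before round 1, when all three core agents therefore choose $+1$. The term $\Phi_0$ contributes at most $5+\beta$ in absolute value. By (11), the core follows $W$ until time $T$.

For $t\ge T$ put $H_i(t)=\lambda t\,h_i(v^i(t))$. By (2),

$$\lambda t\sum_jA_{ij}\bar v^i_j(t)=\Big(\sum_dG_d\,x(t-\ell_d)+\rho(t)\Big)_i .$$

Since $g(t)=0$, we obtain (5), with $\varphi$ the sum of four terms:

- the term $\rho(t)$;
- the term $\lambda\beta t$ in the first coordinate;
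- the error from replacing $v$ by $\bar v$;
- the contribution of the payoff perturbation.

Each has norm at most $1/4$ at time $T$, and increments at most $\epsilon/4$ afterwards. For the first two this follows from the choice of $T$ and $\beta$. For the last two it follows from Lemma 1, once $\eta$ and $\delta_0$ are small. Lemma 3 and Lemma 1(i) now give (ii) and (iii).

For (iv), all coordinates outside the core converge to pure actions. With these coordinates fixed, the vector of core advantages is $Am$ plus a map with Lipschitz constant at most $3\delta_0$. Since $A$ is invertible, this vector has at most one zero when $\delta_0$ is small. By (ii), the core frequencies converge to that zero. The other agents' constant actions are best responses at the limit by continuity. ■

### D. Main Results

**Theorem 1** *There are a potential game $\hat\Gamma$ with two actions per agent, a fixed network, and $\bar\delta>0$ such that the following hold in every game within MPD $\bar\delta$ of $\hat\Gamma$.*

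*(a) From every initial condition, FP settles on a strict NE after finitely many rounds.*

*(b) From uniform beliefs, the empirical frequencies of DFP converge to a NE in which three agents mix. These agents change their actions infinitely often.*

*Proof:* Use the potential $\Phi+a_4+a_5+a_6$ and $\bar\delta=\min(\delta_0,1)$. The nearby games are admissible, and the spectators have a strictly dominant action. Apply Lemmas 4 and 5. ■

The realized outcomes are far apart. FP ends at a profile where $\Phi_0=4\pm\beta$, one of its two largest values. DFP spends at least 99% of its rounds at profiles where $\Phi_0=-6\pm\beta$, its two smallest values.

To turn this difference into nonconvergence, we let the core switch a cyclic game among the spectators on or off. Put $\pi(4)=6$, $\pi(5)=4$, $\pi(6)=5$, and $(b_4,b_5,b_6)=(0.1,0,0)$.

**Lemma 6** *Suppose that for all large $t$ the spectators satisfy $a_i(t+1)H_i(t)\ge0$ and*

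$$\big|H_i(t+1)-H_i(t)+a_{\pi(i)}(t+1)-b_i\big|\le0.02 . \tag{13}$$

*If $\tilde h_i(t)=H_i(t)/t+o(1)$, then for every large $t$ some spectator has $|\tilde h_i(t)|-m_i(t)\tilde h_i(t)\ge1/8$.*

**Theorem 2** *There are a potential game with two actions per agent and a fixed network with the following property. For every $\delta>0$ there are nonempty open sets $\mathcal U,\mathcal V$ of games within MPD $\delta$ of the potential game such that:*

*(a) In every game of $\mathcal U$, FP settles on a strict NE after finitely many rounds, from every initial condition. Under DFP from uniform beliefs, in every sufficiently late round some agent has regret at least $\delta/200$ at $m(t)$. In particular, no limit point of DFP is a NE.*

*(b) In every game of $\mathcal V$, the empirical frequencies of DFP from uniform beliefs converge to a NE. Under FP from any initial condition, in every sufficiently late round some agent has regret at least $\delta/200$ at $m(t)$.*

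*Proof:* The potential game is the one in which every agent has utility $\Phi$. Put $\kappa=\delta/20$, and replace the utility of each spectator by

$$u_i=\kappa\,a_i\big(-a_{\pi(i)}+b_i+4S\big).$$

Here $S=a_1a_2$ for (a), and $S=1+a_1a_2$ for (b). The MPD from the potential game is at most $18.2\kappa<\delta$.

Let $\mathcal U$ and $\mathcal V$ be small open neighborhoods of these two games. We require their members to be admissible and within MPD $\delta$ of the potential game. We also require the perturbation of each spectator's advantage to be at most $10^{-3}\kappa/\max(C_0,1)$.

(a) Under FP, Lemma 4 gives $S(m(t))\to-1$. Each spectator's advantage is eventually below $-2\kappa$. So every agent settles with nonzero limiting advantage, and the final profile is a strict NE.

Under DFP, put $H_i(t)=t\,h_i(v^i(t))/\kappa$. A spectator's ideal belief is $m(t)$. The increment of $4t\,m_1m_2=4x_1x_2/t$ has absolute value at most

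$$4\big(|m_1|+|m_2|+|m_1m_2|\big)+o(1).$$

By Lemma 5(ii), this is eventually below $0.01$. For small $\eta$, independently of $\delta$, Lemma 1 bounds the remaining errors in (13) by $0.01$. Apply Lemma 6 with $\tilde h_i(t)=h_i(m(t))/\kappa$. It gives regret at least $\kappa/8\ge\delta/200$.

(b) Under DFP, eventually $S(m(t))>0.99$, so the spectators settle on $+1$. Lemma 5(iv) gives convergence.

Under FP, Lemma 4 gives $m_1=\sigma(1-k_1/t)$ and $m_2=-\sigma(1-k_2/t)$ for large $t$, with constants $k_1,k_2$ and $\sigma=\pm1$. Hence

$$t\,S(m(t))=k_1+k_2-k_1k_2/t,$$

whose increments tend to zero. So (13) holds for $H_i=t\,h_i(m(t))/\kappa$, and Lemma 6 applies. ■

## V. The Target Assignment Game

In the game simulated in [6], $N$ agents each choose one of $N$ targets. Agent $i$ earns $1/d_{ik}$ if it is alone on target $k$, and zero otherwise. If the distances $d_{ik}$ do not depend on $i$, this is a potential game. DFP applies (1) to the frequency of each target, and Lemma 1 holds with the same proof.

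This game has no timers, so we prescribe the actions in an opening phase. Beliefs are updated as usual during the opening. We make no claim here about FP.

**Corollary 1** *There are $N$, common distances $d_k$, a fixed network, and a finite opening sequence of action profiles with the following property. For all distances $d_{ik}$ close enough to $d_k$, DFP continued from this opening never reaches a one-to-one assignment. One target is never served, and in the long run three agents collide on a single target in at least 99% of rounds.*

*Proof:* Let $A$ have all off-diagonal entries equal to $-1/4$. Choose $G,M,\epsilon,L,\omega$ and a large $T$ as in Section IV-C. Use three core agents and $L$ relays.

Place two *near* targets, labeled $\pm1$, at distance 1. Place $L$ targets at distance 6 and one target at distance 7. During the first $T$ rounds, the core follows $W$ on the near targets, and the relays occupy distinct targets at distance 6.

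Suppose that so far the relays have stayed put and the core has used only near targets. Let $\{i,j,k\}=\{1,2,3\}$. At ideal beliefs and common distances, half the difference between agent $i$'s payoffs at the two near targets is

$$\tfrac18\big[(1-\bar v^i_j)(1-\bar v^i_k)-(1+\bar v^i_j)(1+\bar v^i_k)\big]=-\tfrac14\big(\bar v^i_j+\bar v^i_k\big).$$

As in Lemma 5, (5) holds up to the present time if $\eta$ and the distance errors are small. For large $T$, the bound in Lemma 3 then keeps every belief about a core agent's use of either near target in $[0.49,0.51]$.

We now compare expected payoffs, up to arbitrarily small errors.

- A core agent expects at least $0.49^2>1/7$ at either near target, and at most $1/7$ elsewhere.
- A relay expects $1/6$ at its own target, at most $0.51^3<1/7$ at a near target, and at most $1/7$ elsewhere.

So the supposition persists in the next round, and hence forever. The target at distance 7 is never chosen, and Lemma 3 gives the collision frequency. ■

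## VI. Conclusion

Convergence of FP from every initial condition does not imply convergence of DFP, even for an open set of near-potential games on a fixed network. Belief errors of order $1/t$ are of order one in the action counts, and near a mixed equilibrium the counts decide whether play escapes.

Our constructions use designed weights and very many agents. Whether the same separation occurs for small teams, or under uniform averaging on a ring, remains open.

## Appendix

*Proof of Lemma 1:* Unroll (1) as a backward random walk that starts at $i$, moves according to the weights, and stops at $j$. If it takes $J+1$ steps, then $v^i_j(t)=\mathbb E\,m_j(t-J)$. Let $\bar J$ be the corresponding variable for the ideal weights, so that $\bar J\le L$.

From any state, the actual walk stops within $L+1$ steps with probability at least $1-(L+1)\eta\ge1/2$. Hence $\mathbb EJ\le2(L+1)$. The two walks can be coupled so that they differ with probability at most $(L+1)\eta$. Given that they differ, $J+\bar J$ has mean at most $4(L+1)$. Since $|m_j(t-s)-m_j(t)|\le2s/t$ for all $s\ge0$, (i) follows.

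By (i), each coordinate of $v^i(t)$ changes by $O(1/t)$ per round, as does each coordinate of $m(t)$. Each partial derivative of $p$ is bounded by $\epsilon$ on the cube. This gives (ii). ■

*Proof of Lemma 2:* We first obtain (4) and the second condition in (3) using only a directed triangle. We then adjust $G(1)$.

*Step 1: a directed triangle.* Define the entire functions

$$B(z)=(1+z)e^{-4z-z^2}=\sum_kB_kz^k,\qquad \bar B(z)=\sum_{k\ge3}|B_k|z^k,\qquad R(z)=e^{4z+z^2}\bar B(z).$$

Then $B=1-3z+3z^2+O(z^3)$, and $R$ has nonnegative coefficients. Put

$$F=Be^R=B+(1+z)\bar B\sum_{n\ge1}\frac{R^{n-1}}{n!}.$$

The last term is $O(z^3)$ and dominates $\bar B$ coefficientwise. So $Q=F-(1-z)^3$ is $O(z^3)$ and has nonnegative coefficients. Moreover $Q(-1)=-8$, and $F/(1+z)$ has no zeros.

Truncate $Q$ at degree $n$. Restore the value $-8$ at $z=-1$ by adding a nonnegative multiple of $z^{n+1}$ or $z^{n+2}$. Since $Q$ is entire, the resulting polynomials $Q_n$ converge to $Q$ uniformly on $|z|\le2$. By the maximum principle, $((1-z)^3+Q_n)/(1+z)$ converges uniformly to $F/(1+z)$ on that disc. For large $n$ it therefore has no zeros in $|z|\le1$.

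Set $G_{21}=G_{32}=-2z$ and $G_{13}=-Q_n/(4z^2)$, with all other entries zero. Then $G(0)=0$, $G(-1)\mathbf 1=2\cdot\mathbf 1$, and $\det P=(1-z)^3+Q_n$. So (4) holds.

*Step 2: adjusting $G(1)$.* Choose $\lambda$ so large that $\lambda A\le G(1)$ entrywise. Every matrix $X$ on the segment from $G(1)$ to $\lambda A$ has

$$\det X=X_{12}X_{23}X_{31}+X_{13}X_{21}X_{32}<0 .$$

So the inverses are uniformly bounded. Divide the segment into equal steps $\Delta\le0$, small enough that $\|X^{-1}\Delta\|<1/2$ throughout.

Suppose the current $G$ satisfies (4) and has $G(1)$ on this segment. Replace it by $G+\psi_k\Delta$, where

$$\psi_k(z)=z\Big(\frac{1+z}2\Big)^k,\qquad k\ge1 .$$

This preserves the sign conditions and $G(-1)$, and adds $\Delta$ to $G(1)$. It multiplies $\det P$ by $\det(I-\psi_kP^{-1}\Delta)$. The matrix

$$\psi_kP^{-1}\Delta=\frac z2\Big(\frac{1+z}2\Big)^{k-1}\frac{\operatorname{adj}P}{E}\,\Delta$$

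is analytic on a neighborhood of the closed unit disc.

On that disc $|\psi_k|\le1$. So the norm of this matrix is below $1$ on a neighborhood of $z=1$ in the disc that does not depend on $k$. On the rest of the disc it tends to zero uniformly as $k\to\infty$. Thus (4) is preserved for large $k$. After finitely many steps, $G(1)=\lambda A$. ■

*Proof of Lemma 6:* Suppose first that the three spectators take the same action in all large rounds. By (13), $H_4-H_5$ increases by at least $0.06$ per round. When the common action is $+1$, we have $H_5\ge0$, so $H_4$ is large. When it is $-1$, we have $H_4\le0$, so $-H_5$ is large. Increments are bounded, so the common action is eventually a constant $\sigma$. But then $\sigma H_5\to-\infty$, a contradiction.

So the actions are not all equal in some late round. Exactly two spectators then satisfy $a_i=-a_{\pi(i)}$, and by (13) both keep their actions in the next round. These two take opposite actions, since one is the predecessor of the other. Hence the actions are never all equal again.

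From then on, $V=\sum_i|H_i|$ satisfies

$$V(t+1)-V(t)\ge\sum_ia_i(t+1)\big(H_i(t+1)-H_i(t)\big)\ge2-1-0.1-0.06=0.84 .$$

Thus, for every large $t$, some spectator has $|\tilde h_i|\ge1/4$. Summing (13) also gives $|\tilde h_j+m_{\pi(j)}|\le0.13$ for every spectator $j$ and large $t$.

Suppose that at such a time all three quantities $|\tilde h_j|-m_j\tilde h_j$ are below $1/8$. If $|\tilde h_i|\ge1/4$, then $m_i\operatorname{sign}\tilde h_i>1/2$. The spectator $j$ with $\pi(j)=i$ then has $|\tilde h_j|>1/4$, with the opposite sign. Three such steps return to $i$ with its sign reversed, a contradiction. ■

## References

[1] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[2] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, pp. 258–265, 1996.

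[3] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, pp. 66–90, 2013.

[4] C. Eksin and A. Ribeiro, "Distributed fictitious play for multiagent systems in uncertain environments," *IEEE Transactions on Automatic Control*, vol. 63, pp. 1177–1184, 2018.

[5] S. Aydın, S. Arefizadeh, and C. Eksin, "Decentralized fictitious play in near-potential games with time-varying communication networks," *IEEE Control Systems Letters*, vol. 6, pp. 1226–1231, 2021.

[6] S. Aydın, S. Arefizadeh, and C. Eksin, "Convergence bounds of decentralized fictitious play around a single Nash equilibrium in near-potential games," in *IEEE Conference on Decision and Control*, 2022.

[7] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

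[8] B. Swenson, S. Kar, J. Xavier, and D. S. Leslie, "Robustness properties in fictitious-play-type algorithms," arXiv:1609.08830.

[9] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," arXiv:1707.06465.

[10] D. Fudenberg and D. M. Kreps, "Learning mixed equilibria," *Games and Economic Behavior*, vol. 5, pp. 320–367, 1993.

[11] K. Pyragas, "Continuous control of chaos by self-controlling feedback," *Physics Letters A*, vol. 170, pp. 421–428, 1992.

[12] J. Sieber, "Dynamics of delayed relay systems," *Nonlinearity*, vol. 19, pp. 2489–2527, 2006.

[13] J. S. Shamma and G. Arslan, "Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria," *IEEE Transactions on Automatic Control*, vol. 50, pp. 312–327, 2005.

[14] D. Monderer and A. Sela, "Fictitious play and no-cycling conditions," working paper, 1997.

[15] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games and Economic Behavior*, vol. 5, pp. 368–386, 1993.
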